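\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\h}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Optimal time partitions for Riccati based discretizations of singular
mean-field linear quadratic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
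We determine how the time partition affects the Euler discretization of mean-field
linear quadratic problems with singular control weights. The coefficients are
constant, the noise is scalar, the weights are positive semi-definite, and the
terminal weight of the fluctuation is positive definite. Errors are measured in the
optimal value, and orders are worst-case orders in the number $N$ of steps for state
dimension $n$. On uniform partitions the sharp order is $1/(n2^n)$. On an explicit
self-similar partition, independent of the coefficients and weights, the discrete
optimal values converge with order one. Its shortest step has size $N^{-n2^n}$, and
steps this short are necessary. For the two-stage recursion of Y.~Wang, which differs
by a shift of one time index, the best order over all partitions is exactly
$1/(2n-1)$. Finally, an example shows that without the condition on the terminal
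weight both recursions can converge to a wrong value, whatever the partitions.
\end{abstract}

\noindent{\bf Keywords:} Convergence rate, singular mean-field linear quadratic
problem, difference Riccati equation, nonuniform time partition

\medskip
\noindent{\bf AMS 2010 subject classification:} 93E20, 49N10, 49M25, 65L50

\section{Introduction}

This paper concerns the choice of the time partition for mean-field linear quadratic
optimal control problems (MF-LQ problems, for short) in which some controls may be
free of charge.

For positive definite control weights, Yong \cite{Yong} solved MF-LQ problems by two
Riccati equations, one for the fluctuation of the state and one for its mean.
Singular weights are natural in stochastic control, because a control in the
diffusion is paid for through the variance it creates \cite{CLZ,AMZ,KT}. An optimal
control may then fail to exist. Without mean-field terms, the value has been
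described by regularization \cite{SLY} and by a Riccati equation with a compensating
measure \cite{ZYM}. Deterministic singular problems are understood through invariant
subspaces \cite{HS,WKS}.

On the numerical side, Wang \cite{Wang} discretized Yong's equations one after the
other and obtained a feedback of strong order $1/2$. The constants there involve the
inverses of the control weights. The proofs use uniform partitions, and it is
remarked that general ones can be handled similarly. The estimates in \cite{PW} for
stochastic partial differential equations, and in \cite{BHYZ} for entropy-regularized
mean-field problems, also concern regular LQ problems. The order $1/4$ in \cite{JPR}
allows degeneracy but requires bounded coefficients. We know of no error estimate for
the Euler scheme that covers general singular control weights in MF-LQ problems.

\medskip
We ask whether the partition matters when the control weights are singular. Let $W$
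be a one-dimensional Brownian motion with its augmented natural filtration. Consider
\begin{equation}\label{state}
\left\{\begin{aligned}
\rd x&=(Ax+\bar A\,\E x+Bu+\bar B\,\E u)\rd t
      +(Cx+\bar C\,\E x+Du+\bar D\,\E u)\rd W,\\
x(0)&=x_0\in\R^n,
\end{aligned}\right.
\end{equation}
with constant matrices, and the cost
\[
\begin{aligned}
\mathcal J(u)=\E\Big[&\int_0^T\big(\langle Qx,x\rangle+\langle\bar Q\,\E x,\E x\rangle
+\langle Ru,u\rangle+\langle\bar R\,\E u,\E u\rangle\big)\rd t\\
&+\langle Gx(T),x(T)\rangle+\langle\bar G\,\E x(T),\E x(T)\rangle\Big].
\end{aligned}
\]
{\bf Problem (MF-LQ).} Find the infimum $V(x_0)$ of $\mathcal J(u)$ over adapted,
square integrable, $\R^m$-valued controls.

\smallskip
We write $\h\varphi=\varphi+\bar\varphi$ for each coefficient $\varphi$. Except in
Example \ref{ex}, we assume

\smallskip
\noindent{\bf (S)} $Q,\ \h Q,\ R,\ \h R,\ \h G\ge0$ and $G>0$.

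\smallskip
The Euler scheme gives two difference Riccati equations, for matrices $P_k$ and
$\Pi_k$, and approximates $V(x_0)$ by $\langle\Pi_0x_0,x_0\rangle$. The first solution
enters the second equation as a weight, at the index $k+\sigma$. The choice $\sigma=0$
is the recursion of \cite{Wang}. The choice $\sigma=1$ gives the exact minimum of the
Euler discretized problem. Let $d,r\in\{1,\dots,n\}$ bound the lengths of the two
chains of subspaces in \eqref{chains}; one may always take $d=r=n$. Theorems
\ref{main} and \ref{lower} give the following orders in the number $N$ of steps:
\[
\begin{array}{c|cc}
 &\text{uniform partitions}&\text{best partitions}\\ \hline
\sigma=0&1/(r2^d)&1/(2r-1)\\
\sigma=1&1/(r2^d)&1
\end{array}
\]
Each order holds for every problem in the class, and each is sharp for some problem
in it. The best partitions depend only on $n,d,r,T$ and the required accuracy. Order
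one is reached with a shortest step of size $N^{-r2^d}$, and in the worst case it
cannot be reached with longer ones.

The mechanism is the following. A free control moves the state quickly, but may send
noise into directions that other free controls must clear. Each such layer takes a
square root of the error. However, the scheme charges a state in proportion to the
next step. A cluster of very short steps after a long one can therefore clear the
noise before it is charged.

The proof has three parts. Firstly, we relax both recursions by allowing free jumps in
two subspaces; the relaxed recursions have order one on every partition. Secondly, we
bound the relaxation gap by the cost of imitating such a jump. Thirdly, we estimate
this cost one scale at a time, under a condition that covers uniform and self-similar
partitions together.

Several ingredients have precedents. Our subspaces are stochastic versions of the
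strongly reachable subspace of \cite{HS,WKS}. When $Q=0$ and $R=0$, the first chain
consists of the orthogonal complements of the subspaces used for controllability in
\cite{Goreac,LW}. Comparing Riccati solutions through trial controls follows
\cite[Lemma 3.7]{Wang}. The root of order $2r$ is familiar from cheap control
\cite{SS}, and repeated square roots from error bounds for matrix inequalities
\cite{Sturm}. The refinement near $0$ and $T$ used for $\sigma=0$ resembles a Shishkin
mesh \cite{RST}.

Section \ref{pre} sets up the subspaces, the scheme and its relaxation. Section
\ref{rates} proves the rates and their sharpness, and ends with an algorithm and
examples.

\section{Preliminaries}\label{pre}

\subsection{Notations and two chains of subspaces}

We write $|x|_S^2=\langle Sx,x\rangle$, and $e_1,\dots,e_n$ for the standard basis of
$\R^n$. The constant $\cC$ may depend on the data of Problem (MF-LQ) other than $x_0$.
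It never depends on the partition or on the parameters $h,\eps,\theta$ below. For
$z=(x,u)\in\R^{n+m}$ put
\[
Xz=x,\qquad Fz=Ax+Bu,\qquad Hz=Cx+Du,\qquad L=\diag(Q,R),
\]
and define $\h F,\h H,\h L$ likewise. Starting from $\cV_0=\h\cV_0=\{0\}$, set
\begin{equation}\label{chains}
\begin{aligned}
\cZ_j&=\{z:Lz=0,\ Xz\in\cV_j,\ Hz\in\cV_j\},&\cV_{j+1}&=F\cZ_j,\\
\h\cZ_j&=\{z:\h Lz=0,\ Xz\in\h\cV_j,\ \h Hz\in\cV\},&\h\cV_{j+1}&=\h F\h\cZ_j,
\end{aligned}
\end{equation}
where $\cV=\cV_n$. By induction both chains increase, so they are constant from the
index $n$ on. Their limits are denoted by $\cV,\cZ$ and $\h\cV,\h\cZ$. We fix
$d,r\in\{1,\dots,n\}$ with $\cV_d=\cV$ and $\h\cV_r=\h\cV$.

For each $j\ge1$, taking successive preimages under $F$ gives linear maps
$Z^i:\cV_j\to\cZ_{j-i}$, $1\le i\le j$, such that
\begin{equation}\label{Z}
FZ^1v=v,\qquad FZ^{i+1}v=XZ^iv\quad(i<j),\qquad XZ^jv=0 .
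\end{equation}
The same holds for the second chain, with $\h F$ in place of $F$.

We need one known result, \cite[Theorem 4.1]{Yong}; see also \cite[Lemma 2.3]{Wang}.

\begin{lemma}\label{yong}
Suppose in addition that $R,\h R>0$. Then the Riccati equations
\[
\begin{aligned}
-\langle P'x,x\rangle&=\min_{Xz=x}\{|z|_L^2+|Hz|_P^2+2\langle Px,Fz\rangle\},&P(T)&=G,\\
-\langle \Pi'x,x\rangle&=\min_{Xz=x}\{|z|_{\h L}^2+|\h Hz|_P^2+2\langle\Pi x,\h Fz\rangle\},
&\Pi(T)&=\h G,
\end{aligned}
\]
have unique positive semi-definite solutions on $[0,T]$, and $V(x)=|x|^2_{\Pi(0)}$.
\end{lemma}

\subsection{Temporal discretization and its relaxation}

Let $0=t_0<\dots<t_N=T$ and $\tau_k=t_{k+1}-t_k$. The longest and shortest steps are
$\tau$ and $\tau_{\min}$. We allow an extra running cost $\eps|u|^2$ with
$\eps\in[0,1]$; the scheme itself is the case $\eps=0$. For $\sigma\in\{0,1\}$ put
\[
\Lambda_k=L+\eps\diag(0,I_m)+H^\top P_{k+1}H,\qquad
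\h\Lambda_k=\h L+\eps\diag(0,I_m)+\h H^\top P_{k+\sigma}\h H,
\]
where $P_N=G$, $\Pi_N=\h G$ and
\begin{equation}\label{rec}
\begin{aligned}
|x|^2_{P_k}&=\min_{Xz=x}\{\tau_k|z|^2_{\Lambda_k}+|Xz+\tau_kFz|^2_{P_{k+1}}\},\\
|x|^2_{\Pi_k}&=\min_{Xz=x}\{\tau_k|z|^2_{\h\Lambda_k}+|Xz+\tau_k\h Fz|^2_{\Pi_{k+1}}\}.
\end{aligned}
\end{equation}
These minima of nonnegative quadratic functions are attained. Taking $u=0$ shows that
$\|P_k\|+\|\Pi_k\|\le\cC$.

For $\sigma=0$, $\eps=0$ and $R,\h R>0$, completing the square in
$|z|^2_{\h\Lambda_k}$ turns \eqref{rec} into equations (2.14) and (3.6) of
\cite{Wang}. For $\sigma=1$, consider the following problem.

\smallskip
\noindent{\bf Problem (MF-LQ)$_\tau$.} Replace \eqref{state} by its explicit Euler
scheme and the integral in $\mathcal J$ by its left Riemann sum, and minimize over
adapted square integrable $(u_k)$.

\smallskip
Write $z_k=(x_k,u_k)$ and $\tilde z_k=z_k-\E z_k$. The Euler scheme satisfies
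\[
\E|x_{k+1}-\E x_{k+1}|_S^2=\E|X\tilde z_k+\tau_kF\tilde z_k|_S^2
+\tau_k\E|H\tilde z_k|_S^2+\tau_k|\h H\,\E z_k|_S^2 .
\]
By backward induction, the optimal cost from time $t_k$ is
$\E|x_k-\E x_k|^2_{P_k}+|\E x_k|^2_{\Pi_k}$ with $\sigma=1$ and $\eps=0$; compare
\cite{ELN}.

We now relax \eqref{rec} by allowing free jumps in $\cV$ and $\h\cV$. Put
$\Lambda_k^\circ=L+H^\top P^\circ_{k+1}H$ and
$\h\Lambda_k^\circ=\h L+\h H^\top P^\circ_{k+\sigma}\h H$, where
$|x|^2_{P_N^\circ}=\min_{v\in\cV}|x+v|_G^2$,
$|x|^2_{\Pi_N^\circ}=\min_{v\in\h\cV}|x+v|_{\h G}^2$ and
\begin{equation}\label{rel}
\begin{aligned}
|x|^2_{P_k^\circ}&=\min_{Xz-x\in\cV}
\{\tau_k|z|^2_{\Lambda_k^\circ}+|Xz+\tau_kFz|^2_{P^\circ_{k+1}}\},\\
|x|^2_{\Pi_k^\circ}&=\min_{Xz-x\in\h\cV}
\{\tau_k|z|^2_{\h\Lambda_k^\circ}+|Xz+\tau_k\h Fz|^2_{\Pi^\circ_{k+1}}\}.
\end{aligned}
\end{equation}
By induction $0\le P_k^\circ\le P_k$ and $0\le\Pi_k^\circ\le\Pi_k$. Moreover
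$P_k^\circ$ vanishes on $\cV$ and $\Pi_k^\circ$ on $\h\cV$. Hence $\Lambda_k^\circ$
vanishes on $\cZ$ and $\h\Lambda_k^\circ$ on $\h\cZ$.

\begin{lemma}\label{reduced}
There are smooth matrix functions $P,\Pi,K,\h K$ on $[0,T]$, independent of $\sigma$
and of the partition, with the following property. For small $\tau$, the minima in
\eqref{rel} are attained at $z=K_kx$ and $z=\h K_kx$, where
\[
\|P_k^\circ-P(t_k)\|+\|\Pi_k^\circ-\Pi(t_k)\|+\|K_k-K(t_k)\|+\|\h K_k-\h K(t_k)\|
\le\cC\tau .
\]
If $R,\h R>0$, then $\cV=\h\cV=\{0\}$, and $P,\Pi$ are the functions of Lemma
\ref{yong}.
\end{lemma}

\begin{proof}
Let $p$ be the orthogonal projector onto $\cV^\perp$. Let
$\mathcal S=\{S\ge0:\ker S=\cV\}$, an open cone in the space of symmetric matrices
vanishing on $\cV$. Choose a complement $\mathcal U$ of $\cZ$ in $\{z:Xz\in\cV\}$.
Adding an element of $\cZ$ to $z$ does not change the first expression minimized in
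\eqref{rel}. Hence $P_k^\circ=P^\circ_{k+1}+\tau_k\Gamma(\tau_k,P^\circ_{k+1})$, where
\[
\langle\Gamma(s,S)x,x\rangle=\min_{z\in(x,0)+\mathcal U}
\{|z|_L^2+|Hz|_S^2+2\langle Sx,Fz\rangle+s|Fz|_S^2\}.
\]
For $S\in\mathcal S$ the form $|z|_L^2+|Hz|_S^2$ is positive definite on $\mathcal U$,
by the definition of $\cZ$. So $\Gamma$ and the minimizer are smooth on
$[0,1]\times\mathcal S$, and $\Gamma$ vanishes on $\cV$.

The map $\Psi_s(S)=S+s\Gamma(s,S)$ is monotone by \eqref{rel}. Since $L\ge0$, we have
$\Psi_s(\mu p)\ge\mu\Psi_s(p)\ge\mu(1-\cC s)p$ for $0<\mu\le1$. As $G>0$, it follows
that $\cC^{-1}p\le P_k^\circ\le\cC p$ for small $\tau$. Thus all $P_k^\circ$ lie in a
fixed compact subset of $\mathcal S$.

In the same way
$\Pi_k^\circ=\Pi^\circ_{k+1}+\tau_k\h\Gamma(\tau_k,P^\circ_{k+\sigma},\Pi^\circ_{k+1})$.
Here $\h\Gamma$ and its minimizer are smooth for small $s$, $S\in\mathcal S$ and
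bounded third argument. Indeed, $|z|^2_{\h L}+|\h Hz|_S^2$ is positive definite on any
complement of $\h\cZ$ in $\{z:Xz\in\h\cV\}$.

Therefore \eqref{rel} is a one-step method with smooth increment function for
\[
-P'=\Gamma(0,P),\qquad-\Pi'=\h\Gamma(0,P,\Pi),\qquad P(T)=P_N^\circ,\quad
\Pi(T)=\Pi_N^\circ,
\]
and its iterates stay in a compact set. Cut off the increment function outside a
neighborhood of that set. The standard estimate for one-step methods gives an error
$\cC\tau$. In particular the limit stays in the set and solves the equations without
cutoff. Let $K(t),\h K(t)$ be the minimizers at $s=0$ along this solution. Their
estimates follow from smoothness. If $R,\h R>0$, then $\cZ_0=\h\cZ_0=\{0\}$, which
gives the last assertion.
\end{proof}

Passing to the limit, we see that $\Pi(t)$ vanishes on $\h\cV$, and that $XK(t)-I_n$
and $X\h K(t)-I_n$ take values in $\cV$ and $\h\cV$, respectively.

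\section{Rates on uniform and on optimal partitions}\label{rates}

Both recursions in \eqref{rec} describe deterministic problems once their weights are
known. For a sequence $y=(y_l,\dots,y_N)$ in $\R^{n+m}$, define its cost and its
\emph{defects} by
\[
\Phi_l(y)=\sum_{k=l}^{N-1}\tau_k|y_k|^2_{\Lambda_k}+|Xy_N|_G^2,\qquad
\delta_{k+1}(y)=Xy_{k+1}-Xy_k-\tau_kFy_k .
\]
Define $\Phi_l^\circ$ in the same way with $\Lambda_k^\circ$. A \emph{trajectory from}
$x$ is a sequence with $Xy_l=x$ and zero defects. By dynamic programming,
$|x|^2_{P_l}$ is the minimum of $\Phi_l$ over these trajectories. Likewise
$|x|^2_{P_l^\circ}$ is the minimum of $\Phi_l^\circ$ over the affine space
\begin{equation}\label{affine}
\{y:\ Xy_l-x\in\cV,\ \ \delta_k(y)\in\cV\text{ for }l<k\le N\}.
\end{equation}
The cost of imitating a free jump is measured by
\[
s_j(k)=\max\{|v|^2_{P_k}:v\in\cV_j,\ |v|\le1\},\qquad
\h s(k)=\max\{|v|^2_{\Pi_k}:v\in\h\cV,\ |v|\le1\}.
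\]
The next two lemmas hold, with the same proofs, when
$(F,\Lambda,G,\cV,\cZ,P,K,s_d,d)$ is replaced by
$(\h F,\h\Lambda,\h G,\h\cV,\h\cZ,\Pi,\h K,\h s,r)$.

\begin{lemma}\label{correct}
For every $y$ and $x$ there is a trajectory $y'$ from $x$ with
\[
\Phi_l(y'-y)^{1/2}\le|Xy_l-x|_{P_l}+\sum_{k>l}|\delta_k(y)|_{P_k}.
\]
Consequently,
\begin{gather}
|Xy_l|_{P_l}\le\Phi_l(y)^{1/2}+\sum_{k>l}|\delta_k(y)|_{P_k},\label{trial}\\
|v|^2_{P_l}\le2|v|^2_{P_k}+\cC(t_k-t_l)|v|^2\qquad(l\le k,\ v\in\R^n).\label{wait}
\end{gather}
\end{lemma}

\begin{proof}
Put $\delta_l=Xy_l-x$. For each $k\ge l$, subtract from $y$ an optimal trajectory
starting from $\delta_k$ at time $t_k$, extended by zero to earlier times. The result
is a trajectory from $x$. The triangle inequality for $\Phi_l^{1/2}$ gives the first
bound and \eqref{trial}. For \eqref{wait}, let $y_i=(v,0)$ for $l\le i<k$ and continue
optimally from $v$. The nonzero defects are $-\tau_iAv$, so \eqref{trial} applies.
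\end{proof}

\begin{lemma}\label{gap}
For small $\tau$ and $0\le l\le\kappa<N$,
\[
\|P_l-P_l^\circ\|\le\cC\Big(\tau+T-t_\kappa+s_d(l)+s_d(\kappa)
+\sum_{k=l}^{N-1}\tau_k\|\Lambda_k-\Lambda_k^\circ\|\Big).
\]
\end{lemma}

\begin{proof}
Let $|x|=1$. Define $x_l=x$, $x_{k+1}=x_k+\tau_kFK_kx_k$ and $z_k=K_kx_k$ for $k<N$.
Let $z_N=(x_N+w_0,0)$, where $w_0\in\cV$ is linear in $x_N$ and minimizes
$|x_N+w_0|_G$. Then $(z_k)$ minimizes $\Phi_l^\circ$ on \eqref{affine}. Let
$\xi'=FK\xi$ with $\xi(t_l)=x$, and put $z(t)=K(t)\xi(t)$. By Lemma \ref{reduced} and
Gronwall's inequality, $x_k=\xi(t_k)+O(\tau)$, and $z_k=z(t_k)+O(\tau)$ for $k<N$.

The function $a=Xz'-Fz=(Xz-\xi)'$ is smooth and takes values in $\cV$. Use \eqref{Z}
with $j=d$, and set $\zeta=\sum_{i=1}^dZ^ia^{(i-1)}$, where $a^{(i-1)}$ is the
derivative of order $i-1$. Then $\zeta(t)\in\cZ$ and $X\zeta'=F\zeta-a$. Hence
$\bar z=z+\zeta$ satisfies $X\bar z'=F\bar z$, and each of its derivatives is bounded
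uniformly in $l$ and $x$.

Put $z_k^\circ=z_k+\zeta(t_k)$ for $k<N$, and $z_N^\circ=z_N$. Since
$\zeta(t_k)\in\cZ$, the bounded sequence $z^\circ$ also minimizes $\Phi_l^\circ$ on
\eqref{affine}. We have $z_k^\circ=\bar z(t_k)+O(\tau)$ for $k<N$, and
$Xz_N^\circ=X\bar z(T)+w+O(\tau)$ for some bounded $w\in\cV$.

We make the final jump $w$ at time $t_\kappa$, by setting
$y_k=\bar z(t_k)+\mathbf 1_{k\ge\kappa}(w,0)$. Then $Xy_l-x$ is a bounded element of
$\cV$, and
\[
\delta_{k+1}(y)=O(\tau_k^2)+\mathbf 1_{k+1=\kappa}\,w-\mathbf 1_{k\ge\kappa}\,\tau_kAw,
\qquad\Phi_l(y-z^\circ)\le\cC(\tau+T-t_\kappa).
\]
Lemma \ref{correct} gives a trajectory $y'$ from $x$ with
\begin{equation}\label{close}
\Phi_l(y'-z^\circ)\le\cC\big(\tau+T-t_\kappa+s_d(l)+s_d(\kappa)\big).
\end{equation}
Since $y'$ lies in \eqref{affine} and $z^\circ$ is a minimizer there, the cross term
vanishes:
\[
\Phi_l^\circ(y')=|x|^2_{P_l^\circ}+\Phi_l^\circ(y'-z^\circ).
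\]
The form $\Phi_l-\Phi_l^\circ$ is nonnegative. Therefore
\[
|x|^2_{P_l}\le\Phi_l(y')\le|x|^2_{P_l^\circ}+2\Phi_l(y'-z^\circ)
+2(\Phi_l-\Phi_l^\circ)(z^\circ).
\]
The claim follows from \eqref{close} and the boundedness of $z^\circ$.
\end{proof}

It remains to bound $s_d$ and $\h s$, and this is where the partition matters. Put
$c=2^{n+1}$ and, for $0<h\le\min\{1,T\}/c$,
\[
h_d=h^{2r},\qquad h_j=h_{j+1}^2\quad(1\le j<d),\qquad\text{so that}\quad h_1=h^{r2^d}.
\]

\begin{definition}
A node $t_l$ is \emph{$\theta$-fine} if $t_l+c\theta\le T$ and every step starting in
$[t_l,t_l+c\theta)$ has length at most $\theta$. A partition is
\emph{$h$-admissible} if $\tau\le h$ and, for $1\le j\le d$, every step longer than
$h_j$ ends at an $h_j$-fine node.
\end{definition}

\begin{lemma}\label{pulse}
Let $t_l$ be $\theta$-fine, with $\theta\le1$. There is $l'>l$ with
$t_{l'}\le t_l+(c-2)\theta$ such that, for $1\le j\le d$,
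\begin{align}
s_j(l)&\le\cC\theta+\cC\sum_{i=1}^j\theta^{-2i}\sum_{k=l}^{l'-1}
\tau_k\big(\eps+s_{j-i}(k+1)\big),\label{p1}\\
\h s(l)&\le\cC\theta+\cC\theta^{-2r}\sum_{k=l}^{l'-1}
\tau_k\big(\eps+s_d(k+\sigma)\big).\label{p2}
\end{align}
\end{lemma}

\begin{proof}
Starting at $t_l$, collect the steps into $2^n-1$ consecutive groups, each of total
length in $[\theta,2\theta)$. Let $t_{l'}$ be the end of the last group. We first
construct sequences $\chi^0,\dots,\chi^n$, vanishing for $k\ge l'$, with
\begin{equation}\label{chi}
\begin{gathered}
\chi^i_{k+1}=\chi^i_k+\tau_k\chi_k^{i+1}\quad(i<n),\qquad
|\chi^i_k|\le\cC\theta^{-i},\\
\chi^0_l=1,\qquad\chi^i_l=0\quad(0<i<n).
\end{gathered}
\end{equation}

Let $[t_a,t_b]$ be a union of consecutive groups. A \emph{bump of order $q$} on it is
a family of sequences $\phi^0,\dots,\phi^q$, vanishing unless $a\le k<b$, such that
\[
\begin{gathered}
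\phi^i_{k+1}=\phi^i_k+\tau_k\phi^{i+1}_k\ \text{ and }\ \phi_a^i=0\quad(i<q),\\
\phi^0\ge0,\qquad\sum_k\tau_k\phi^0_k=1,\qquad|\phi^i_k|\le\cC\theta^{-i-1}.
\end{gathered}
\]
A suitable constant on one group is a bump of order $0$. Let $\phi,\psi$ be bumps of
order $q$ on two unions, in this order, separated by one group. Then
$\omega_k=\sum_{i<k}\tau_i(\phi^0_i-\psi^0_i)$ lies in $[0,1]$ and equals $1$ on the
middle group. Dividing $(\omega,\phi^0-\psi^0,\dots,\phi^q-\psi^q)$ by
$\sum_k\tau_k\omega_k\ge\theta$ gives a bump of order $q+1$. So our $2^n-1$ groups
carry a bump $\phi$ of order $n-1$. Now \eqref{chi} holds for
$\chi^0_k=1-\sum_{i<k}\tau_i\phi^0_i$ and $\chi^i=-\phi^{i-1}$, $1\le i\le n$.

Let $v\in\cV_j$ with $|v|\le1$, and put
\[
y_k=\chi^0_k\,(v,0)+\sum_{i=1}^j\chi_k^i\,Z^iv .
\]
By \eqref{Z} and \eqref{chi}, $Xy_l=v$ and $\delta_{k+1}(y)=-\tau_k\chi_k^0Av$. Since
$Z^iv\in\cZ_{j-i}$, we have $|Z^iv|^2_{\Lambda_k}\le\cC(\eps+s_{j-i}(k+1))$. Thus
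\eqref{trial} gives \eqref{p1}. For \eqref{p2}, use the second chain with $j=r$. Its
maps take values in $\h\cZ$, and
$|z|^2_{\h\Lambda_k}\le\cC(\eps+s_d(k+\sigma))|z|^2$ for $z\in\h\cZ$.
\end{proof}

\begin{lemma}\label{scales}
Let the partition be $h$-admissible, let $\eps\le h_1^2$, and let $1\le j\le d$.
\begin{enumerate}
\item[\rm(i)] If $t_l$ is $h_j$-fine, then $s_j(l)\le\cC h_j$.
\item[\rm(ii)] If $t_l$ is $\theta$-fine with $\theta\in\{h_{j+1},\dots,h_d,h\}$, and
$l'$ is as in Lemma \ref{pulse}, then
$\sum_{k=l}^{l'-1}\tau_ks_j(k+1)\le\cC h_j\theta$.
\item[\rm(iii)] If $t_l\le T-ch$, then $s_d(l)\le\cC h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) and (ii) by induction on $j$. Suppose that (ii) holds for all smaller
indices, and apply \eqref{p1} with $\theta=h_j$. We have $s_0=0$, and
$h_{j-i}=h_j^{2^i}\le h_j^{2i}$ for $i<j$. Also $\eps\le h_j^{2^j}\le h_j^{2i}$ for
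$i\le j$. So every term is at most $\cC h_j$, which proves (i).

For (ii), note that $ch_j\le c\theta^2\le\theta$. By (i), the indices $k$ for which
$t_{k+1}$ is $h_j$-fine contribute at most $\cC h_j\theta$. For any other $k$,
admissibility gives $\tau_k\le h_j$. Since
$t_{k+1}+ch_j\le t_l+(c-1)\theta\le T$, there is a step $i$ with
\[
\tau_i>h_j,\qquad t_{k+1}\le t_i<t_{k+1}+ch_j .
\]
Its end $t_{i+1}$ is $h_j$-fine, so (i) and \eqref{wait} give
$s_j(k+1)\le\cC\tau_i$. The steps $k$ assigned to a given $i$ lie in
$[t_i-(c+1)h_j,t_i]$, and hence contribute at most $\cC h_j\tau_i$. All these steps
$i$ start in $[t_l,t_l+c\theta)$, so their lengths sum to at most $(c+1)\theta$. This
proves (ii).

In (iii), either $t_l$ is $h_d$-fine, or a step longer than $h_d$ starts in
$[t_l,t_l+ch_d)$. That step has length at most $h$ and ends at an $h_d$-fine node.
Apply (i) and \eqref{wait}.
\end{proof}

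We can now prove the upper bounds.

\begin{theorem}\label{main}
Assume {\rm(S)}. Let $h$ be sufficiently small, let $0\le\eps\le h_1^2$, and let the
partition be $h$-admissible. If $\sigma=0$, suppose also that
\begin{equation}\label{ends}
\tau_k\le h_d\qquad\text{whenever }t_k<2ch\text{ or }t_k\ge T-2ch .
\end{equation}
Then
\begin{equation}\label{est}
\big|\langle\Pi_0x,x\rangle-V(x)\big|\le\cC h|x|^2\qquad\forall\,x\in\R^n.
\end{equation}
In particular, \eqref{est} holds
\begin{enumerate}
\item[\rm(i)] for $\sigma\in\{0,1\}$ on the uniform partition, with
$h=\tau^{1/(r2^d)}$;
\item[\rm(ii)] for $\sigma=1$ on a partition with $N\le\cC h^{-1}$ and
$\tau_{\min}=h^{r2^d}$;
\item[\rm(iii)] for $\sigma=0$ on a partition with $N\le\cC h^{-(2r-1)}$.
\end{enumerate}
The partitions in {\rm(ii)} and {\rm(iii)} depend only on $n,d,r,T$ and $h$.
\end{theorem}

\begin{proof}
We proceed in four steps. Let $t_\kappa$ be the last node in $[0,T-ch]$, so that
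$T-t_\kappa\le(c+1)h$.

\smallskip\noindent{\bf (1)} \emph{The fluctuation.}
Put $\eta_k=\|P_k-P_k^\circ\|\le\cC$. Then
$\|\Lambda_k-\Lambda_k^\circ\|\le\eps+\cC\eta_{k+1}$. By Lemmas \ref{gap} and
\ref{scales}(iii),
\[
\eta_l\le\cC h+\cC\sum_{k=l}^{\kappa-1}\tau_k\eta_{k+1}\qquad(l\le\kappa).
\]
Gronwall's inequality gives $\eta_l\le\cC h$ for $l\le\kappa$. Hence
$\sum_k\tau_k\|\h\Lambda_k-\h\Lambda_k^\circ\|\le\cC h$ for both values of $\sigma$.

\smallskip\noindent{\bf (2)} \emph{The mean.}
The nodes $t_0$ and $t_\kappa$ are $h$-fine. Let $l\in\{0,\kappa\}$ and $\theta=h$. We
claim that
\[
\sum_{k=l}^{l'-1}\tau_ks_d(k+\sigma)\le\cC h_dh .
\]
For $\sigma=1$ this is Lemma \ref{scales}(ii). For $\sigma=0$ it follows from that
case, because \eqref{wait} and \eqref{ends} give $s_d(k)\le2s_d(k+1)+\cC h_d$ for these
$k$. Since $\eps\le h_d=h^{2r}$, \eqref{p2} yields $\h s(0)+\h s(\kappa)\le\cC h$.
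Lemma \ref{gap} for the second recursion, Step (1) and Lemma \ref{reduced} now give
\begin{equation}\label{almost}
\|\Pi_0-\Pi(0)\|\le\cC h .
\end{equation}

\smallskip\noindent{\bf (3)} \emph{The limit.}
Let $V_\eps$ be the value of Problem (MF-LQ) with $R+\eps I_m$ and $\h R+\eps I_m$ in
place of $R$ and $\h R$. Fix $h$ and $\eps=h_1^2$. Every partition with $\tau\le h_1$
is $h$-admissible and satisfies \eqref{ends}. Apply Lemmas \ref{yong} and
\ref{reduced} to the regularized data, for which \eqref{rec} and \eqref{rel} coincide.
They show that $|x|^2_{\Pi_0}\to V_\eps(x)$ as $\tau\to0$. So \eqref{almost} gives
$\big|V_\eps(x)-|x|^2_{\Pi(0)}\big|\le\cC h|x|^2$. Interchanging the infima over
$\eps$ and $u$ shows that $V_\eps\downarrow V$ as $\eps\downarrow0$. Letting $h\to0$, we
obtain
\begin{equation}\label{value}
V(x)=|x|^2_{\Pi(0)}.
\end{equation}
This proves \eqref{est}. It also proves (i), where $\tau=h_1$.

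\smallskip\noindent{\bf (4)} \emph{The partitions.}
Let $\cB_0$ be the empty list of steps. For $1\le j\le d$, let $\cB_j$ consist of
$c+1$ copies of $\cB_{j-1}$, separated by $c$ steps of length $h_j$:
\[
\cB_j=(\cB_{j-1},\,h_j,\,\cB_{j-1},\,h_j,\,\dots,\,h_j,\,\cB_{j-1}).
\]
This block has $(c+1)^j-1$ steps, none longer than $h_j$, and total length at least
$ch_j$. It begins with $\cB_i$ for each $i<j$. So its initial node is $h_i$-fine for
all $1\le i\le j$.

For (ii), take $M+1$ copies of $\cB_d$, separated by $M=\lceil T/h\rceil$ equal steps
whose length is chosen to make the total $T$. Each copy has length $O(h^2)$, so the
separating steps lie in $[h/2,h]$ for small $h$. Every step longer than $h_j$ is
followed by a copy of $\cB_j$. Hence the partition is $h$-admissible. It has
$N=(M+1)(c+1)^d-1$ and $\tau_{\min}=h_1$.

For (iii), lengthen the first and the last copy of $\cB_d$ by using
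$\lceil2ch/h_d\rceil$ steps of length $h_d$ instead of $c$, again between copies of
$\cB_{d-1}$. These two blocks have length between $2ch$ and $\cC h$, and at most
$\cC h^{1-2r}$ steps. Readjust the $M$ separating steps, which stay in $[h/2,h]$. The
partition is $h$-admissible and satisfies \eqref{ends}.
\end{proof}

The lower bounds hold on all partitions. Let $\mathsf J$ be the shift matrix, with
$\mathsf Je_1=0$ and $\mathsf Je_j=e_{j-1}$ for $j\ge2$.

\begin{theorem}\label{lower}
Let $1\le d,r\le n$ and $T=1$.
\begin{enumerate}
\item[\rm(i)] There is a problem with $m=n$, satisfying {\rm(S)}, $\cV_d=\cV$ and
$\h\cV_r=\h\cV$, such that on every partition
\[
\langle\Pi_0e_1,e_1\rangle-V(e_1)\ge
\begin{cases}
\frac14\,\tau_{\min}^{1/(r2^d)}&\text{for }\sigma\in\{0,1\},\\[3pt]
\frac14\,N^{-1/(2r-1)}&\text{for }\sigma=0.
\end{cases}
\]
\item[\rm(ii)] There is a problem satisfying {\rm(S)} and $\cV=\h\cV=\{0\}$ whose
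error at $e_1$ is at least $1/N$ on every partition, for both values of $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The matrices $P_k,\Pi_k$ increase with $\eps$, so let $\eps=0$. Take
\[
\begin{gathered}
A=C=0,\quad B=\diag(I_d,0),\quad D=\mathsf JB,\quad Q=G=I_n,\quad R=0,\\
\h A=\mathsf J,\quad\h B=e_re_1^\top,\quad\h C=0,\quad\h D=e_de_1^\top,\quad
\h Q=e_1e_1^\top,\quad\h G=I_n,\quad\h R=0.
\end{gathered}
\]
By \eqref{chains}, $\cV_j=\spn(e_1,\dots,e_j)$ for $j\le d$ and
$\h\cV_j=\spn(e_{r-j+1},\dots,e_r)$ for $j\le r$. The chains stop at $d$ and $r$.
Since $e_1\in\h\cV$, \eqref{value} gives $V(e_1)=0$.

Put $\lambda_0=0$, $\lambda_j=\tau_{\min}^{2^{1-j}}$ for $1\le j\le d$, and
$\Delta=\diag(\lambda_1,\dots,\lambda_d,0,\dots,0)$. One step of the first recursion
maps $\Delta$ to a nonnegative diagonal matrix whose $j$th entry, for $j\le d$, is
\[
\tau_k+\lambda_j-\frac{\tau_k\lambda_j^2}{\lambda_{j-1}+\tau_k\lambda_j}.
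\]
For $j=1$ this equals $\tau_k\ge\lambda_1$. For $j\ge2$ it is at least $\lambda_j$,
because $\lambda_j^2=\lambda_{j-1}$. As $G\ge\Delta$, monotonicity gives
$P_k\ge\Delta$ for all $k$. Also $P_k\ge\tau_kI_n$ for $k<N$. Hence
$q_k=|e_d|^2_{P_{k+\sigma}}$ satisfies $q_k\ge\lambda_d$, and $q_k\ge\tau_k$ if
$\sigma=0$.

Consider any trajectory of the second recursion from $e_1$. Let $\xi_k$ and $v_k$ be
the first coordinates of its state and control. Its cost is at least
$\sum_k\tau_k(\xi_k^2+q_kv_k^2)$. Summing along the chain of $r$ integrators gives
\[
|\xi_k-1|\le t_k^{r-1}\sum_{i<k}\tau_i|v_i| .
\]
Fix $\theta\in(0,1]$ and let $\mathcal I=\{k:t_{k+1}\le\theta\}$. If
$\sum_{\mathcal I}\tau_k|v_k|\le\frac12\theta^{1-r}$, then $\xi_k\ge\frac12$ whenever
$t_k\le\theta$, and the cost is at least $\theta/4$. Otherwise, by the Cauchy--Schwarz
inequality, the cost is at least
\[
\frac14\,\theta^{2-2r}\Big(\sum_{k\in\mathcal I}\frac{\tau_k}{q_k}\Big)^{-1}.
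\]
The last sum is at most $\theta/\lambda_d$, and at most $N$ if $\sigma=0$. Choosing
$\theta=\lambda_d^{1/(2r)}$ and $\theta=N^{-1/(2r-1)}$, respectively, gives the two
bounds.

(ii) Take $A=\h A=G=\h G=I_n$ and all other unbarred and hatted data zero. Then
$V(e_1)=\mathrm e^2$, whereas
\[
|e_1|^2_{\Pi_0}=\prod_k(1+\tau_k)^2\le(1+1/N)^{2N}\le\mathrm e^{2-1/(2N)}
\le\mathrm e^2-1/N .\qedhere
\]
\end{proof}

Theorem \ref{main}(ii) leads to the following procedure. It does not compute the
subspaces \eqref{chains}, and every matrix it inverts is positive definite.

\begin{algorithm}[H]
\caption{Approximating the value of Problem (MF-LQ) under (S)}\label{alg}
Fix a small $h$. If $d$ and $r$ are unknown, take $d=r=n$.
\begin{enumerate}
\item Build the partition of Theorem \ref{main}(ii).
\item Solve \eqref{rec} with $\sigma=1$ and $\eps=h_1^2$. Record the minimizers
$u=\Theta_kx$ and $u=\h\Theta_kx$ of the two recursions.
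\item Return $\langle\Pi_0x_0,x_0\rangle$ and the feedback
$u_k=\Theta_k(x_k-\E x_k)+\h\Theta_k\E x_k$.
\end{enumerate}
\end{algorithm}

\begin{remark}
The cost of this feedback in Problem (MF-LQ)$_\tau$ lies between the values of
$|x_0|^2_{\Pi_0}$ for $\eps=0$ and for $\eps=h_1^2$. It is therefore within
$\cC h|x_0|^2$ of $V(x_0)$. We make no claim about its cost when applied to the
continuous system. The estimates also assume exact arithmetic. The blocks grow quickly
with $n$, and the shortest steps soon fall below machine precision. When $\cV$ and
$\h\cV$ can be computed reliably, it is simpler to solve \eqref{rel}, which has order
one on uniform partitions by Lemma \ref{reduced} and \eqref{value}.
\end{remark}

\begin{remark}
(1) Very short steps cannot be avoided. In the problem of Theorem \ref{lower}(i), an
error $O(1/N)$ forces $\tau_{\min}=O(N^{-r2^d})$. For $n=d=r=3$, the uniform step
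$10^{-12}$ still leaves an error above $0.07$.

(2) The lower bounds are also relevant under the hypotheses of \cite{Wang}. Since
$\Pi_0$ increases with $\eps$ and $V_\eps\downarrow V$, no estimate of the value for
positive definite control weights can exceed these orders unless its constant
deteriorates as the weights tend to zero.

(3) The order drops only if some control is free, creates no noise, and moves the
fluctuation. Indeed, let $\ker R\cap\ker D\subset\ker B$ and $\eps=0$. Then
$\cV=\{0\}$ and $P_k=P_k^\circ$. Inequality \eqref{p2} with $\theta=\tau$ gives
$\h s(l)\le\cC\tau$ for $t_l\le T-c\tau$. By Lemmas \ref{gap} and \ref{reduced}, the
error is at most $\cC\tau|x|^2$ on every partition.
\end{remark}

We close by showing that the assumption $G>0$ cannot simply be dropped.

\begin{example}\label{ex}
Let $m=1$, $\eps=0$, $x_0=e_1$, $\h A=\mathsf J$ and $\h G=e_1e_1^\top$. Let
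$B,D,R,\h C,\h Q,\h R$ vanish. Only $v=\E u$ matters, and It\^o's formula gives
\[
\mathcal J(u)=\int_0^Twv^2\rd t+\Big(1+\int_0^Tbv\rd t\Big)^2,\qquad
V(e_1)=\Big(1+\int_0^T\frac{b^2}{w}\rd t\Big)^{-1}.
\]
Here $b(t)=\langle e_1,\mathrm e^{(T-t)\mathsf J}\h B\rangle$ and
$w(t)=|\h D|^2_{Y(t)}$, where $-Y'=YA+A^\top Y+C^\top YC+Q$ and $Y(T)=G$. In both
cases below $w>0$ almost everywhere. Similarly, put
\[
w_k=|\h D|^2_{P_{k+\sigma}},\qquad
b_k=\Big\langle e_1,\prod_{i>k}(I_n+\tau_i\mathsf J)\h B\Big\rangle .
\]
Then $|e_1|^2_{\Pi_0}=(1+\sum_k\tau_kb_k^2/w_k)^{-1}$ if all $w_k>0$, and
$|e_1|^2_{\Pi_0}=0$ if $w_k=0\ne b_k$ for some $k$. Write $s=T-t$.

\smallskip
(1) \emph{A wrong value on every partition.} Take $n=4$, $T=1$, $A=G=0$,
$C=\mathsf J$, $Q=e_1e_1^\top$, $\h B=e_3$ and $\h D=e_4$. Then
$Y=\diag(s,s^2/2,s^3/6,s^4/24)$ and $b=s^2/2$, so $V(e_1)=1/7$. On the other hand,
$P_k=P_{k+1}+\tau_k(Q+\mathsf J^\top P_{k+1}\mathsf J)$ gains only one nonzero
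diagonal entry per step. Hence $w_{N-3}=0$, while
$b_{N-3}=\tau_{N-2}\tau_{N-1}\neq0$. For both values of $\sigma$, the scheme returns
$0$ on every partition with $N\ge3$.

\smallskip
(2) \emph{No limit on uniform partitions.} Take $n=2$, $T=2$, $A=\mathsf J-I_2$,
$C=Q=0$, $G=e_1e_1^\top$ and $\h B=\h D=e_2-e_1$. Then $b=s-1$ and
$w=\mathrm e^{-2s}(s-1)^2$, so $V(e_1)=2/(\mathrm e^4+1)$. With $\tau=2/N$, $N\ge3$
and $j=N-k-1$,
\[
b_k=\tau\Big(j-\frac N2\Big),\qquad
w_k=(1-\tau)^{2(j-\sigma)}\,\tau^2\Big(j+2-\sigma-\frac N2\Big)^2 .
\]
For even $N$, the index $j=N/2-2+\sigma$ has $w_k=0\ne b_k$, and the scheme returns
$0$. For odd $N$, the ratio $(j-N/2)/(j+2-\sigma-N/2)$ is at most $5$ in absolute
value and tends to $1$ away from $s=1$. By dominated convergence, the discrete values
tend to $V(e_1)$ along odd $N$.
\end{example}

\end{document}
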